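# THE OPTIMAL NUMBER OF FUNCTION EVALUATIONS FOR STATIONARY POINT PROBLEMS ON POLYTOPES AND COMPACT CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Talman and Yamamoto showed that an approximate stationary point of a continuous function on a polytope can be found with finitely many function evaluations. We determine how many are needed, for every compact convex set $C$ in $R^n$ and every norm. Let $D_1$ be the diameter of $C$, let $C_1$ be a projection of $C$ along a diameter, and let $D_2$ be the diameter of $C_1$. Let $\Lambda(\delta)$ be the $\delta$-packing number of $C_1$ multiplied by $\log(2+D_1/(D_2+\delta))$. A deterministic algorithm finds an approximate stationary point of mesh size $\delta$ with at most $K\Lambda(\delta/24)$ evaluations. For $\delta\le D_1/K$, every randomized algorithm with success probability $2/3$ needs at least $\Lambda(K\delta)/K$ evaluations in the worst case. The constant $K$ does not depend on the set, the norm or the dimension. Bounds of the same form hold for the Euclidean residual under any concave modulus of continuity, and for fixed points of 2-Lipschitz maps in any norm. Only function evaluations are counted.

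**Key words:** stationary point, variational inequality, piecewise linear approximation, query complexity, packing number, randomized algorithm

## 1. INTRODUCTION

Simplicial algorithms compute equilibria and fixed points by replacing a continuous function with a piecewise linear (pl) approximation, which is evaluated only where it is needed. Talman and Yamamoto [18] gave such an algorithm for the stationary point problem. Here a polytope $C\subset R^n$ and a continuous $f:C\to R^n$ are given, and one looks for $x\in C$ with

$$f(x)\in C^*(x):=\{y\mid y\cdot x\ge y\cdot x'\text{ for all }x'\in C\}.\tag{1.1}$$

Their main theorem says that, under a regularity assumption, a pl path leads from any starting point to a stationary point $x$ of the pl approximation. If the triangulation has mesh size at most $\delta$, this point satisfies

$$C^*(x)\cap\operatorname{conv}\{f(x')\mid x'\in C,\ \|x'-x\|\le\delta\}\ne\emptyset .\tag{1.2}$$

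We call a point of $C$ satisfying (1.2) a *$\delta$-stationary point*. The only bound on the number of evaluations that results from [18] is the number of vertices of the triangulation. For a fixed polytope this is of order $\delta^{-n}$, with a factor that depends on the face structure.

Sharper bounds are known for fixed points on the cube. Hirsch, Papadimitriou and Vavasis [13] obtained the order $\delta^{-1}$ in the plane and the lower bound $\delta^{-(n-2)}$ in fixed dimension $n$. Chen and Deng [8] showed that the deterministic complexity has order $\delta^{-(n-1)}$. Friedl, Ivanyos, Santha and Verhoeven [11] gave upper bounds for Sperner problems in terms of separators. For randomized algorithms, Chen and Teng [9] proved the lower bound $(N/c^n)^{n-1}$ on a grid with $N$ points per side, where $c$ is a constant and $N$ is large.

Randomized lower bounds exponential in $n$ are due to Babichenko [4] for the maximum norm and to Rubinstein [17] for the Euclidean norm; see [3] for the Euclidean ball. Recently Ding and Yuan [10] proved exponential deterministic lower bounds for Goldstein stationarity, a relative of (1.2) for gradients, on products of well-rounded convex bodies. Anagnostides, Panageas and Yan [2] studied how the computational complexity of (1.1) on $\ell_p$ balls depends on $p$. None of these results gives the number of evaluations for a prescribed polytope of general shape.

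In this paper we find that number for every compact convex set and every norm. Let $D_1$ be the diameter of $C$. Project $C$ along a diameter, as described in Section 2, and call the image $C_1$ and its diameter $D_2$. Let $N(C_1,\delta)$ be the largest number of points of $C_1$ at mutual distances at least $\delta$. Put

$$\Lambda(\delta)=N(C_1,\delta)\,\log\Big(2+\frac{D_1}{D_2+\delta}\Big).\tag{1.3}$$

We prove that, for an absolute constant $K$ and all $\delta\le D_1/K$, the deterministic and the randomized worst-case numbers of evaluations both lie between

$$\Lambda(K\delta)/K\qquad\text{and}\qquad K\Lambda(\delta/24).\tag{1.4}$$

Compared with evaluating $f$ on a whole grid, one therefore saves the longest direction of $C$, at the price of the logarithm of an aspect ratio. Nothing more can be saved, even with randomization. In each fixed dimension the two bounds differ by a constant factor, uniformly over all sets and norms.

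The algorithm is a bisection guided by the fixed point index, in the manner of [8] and [13]. It cuts in only two directions, which keeps the dimension out of the constants.

Most of our work concerns the lower bound. As in [13], we hide the solution at the end of a path. The path runs through a switching network in which half of the wires are occupied. The network is built on strings, as is the construction in [9]. Locating the end amounts to a binary search in which each comparison costs about a whole cross-section of $C$. To fit the network into an arbitrary convex set with only a constant loss of scale, we use the packet routing theorem of Leighton, Maggs and Rao [16].

Section 2 collects the geometric facts and the two known theorems that we need. Section 3 gives the algorithm, the main theorem and its consequences for the accuracy. The lower bound is proved in the next three sections. Section 4 treats the network, Section 5 turns flows into functions, and Section 6 places the network in $C$. Section 7 compares the algorithm with that of [18] and works out some special cases.

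## 2. PRELIMINARIES

Throughout, $\|\cdot\|$ is an arbitrary norm on $R^n$, and $C$ is a compact convex set with more than one point. Logarithms have base 2. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless we say otherwise.

An algorithm knows $C$, the norm and the required accuracy. It evaluates the function at adaptively chosen points of $C$, and all other computation is free. A randomized algorithm *solves* a problem if it is correct with probability at least $2/3$ on every input. Its *cost* is the supremum over the inputs of the expected number of evaluations.

A set is *$r$-separated* if its points have mutual distances at least $r$. We write $N(S,r)$ for the largest size of an $r$-separated subset of $S$. Every point of $S$ is at distance less than $r$ from any maximal $r$-separated subset.

Choose two points of $C$ at distance $D_1=\operatorname{diam}C$. After a translation they are $0$ and $D_1u_1$, with $\|u_1\|=1$. Choose a linear functional $\xi_1$ of norm one with $\xi_1(u_1)=1$, and put

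$$\pi_1x=x-\xi_1(x)u_1,\qquad C_1=\pi_1C,\qquad D_2=\operatorname{diam}C_1\le 2D_1 .$$

For the Euclidean norm, $\pi_1$ is an orthogonal projection. Our results hold for every choice of $u_1$ and $\xi_1$. The function $\Lambda$ in (1.3) is nonincreasing.

Repeat the construction for $C_1$ in the space $\ker\xi_1$. This gives a unit vector $u_2$, a functional $\xi_2$ on $\ker\xi_1$ with kernel $Y$, and a projection $C_2\subset Y$ of $C_1$ with $\operatorname{diam}C_2\le2D_2$. If $D_2=0$, we take $u_2=0$, $\xi_2=0$ and $C_2=C_1$. With $z_1=\xi_1(x)$ and $z_2=\xi_2(\pi_1x)$, every $x$ can be written as

$$x=z_1u_1+z_2u_2+y,\qquad y\in Y,\quad |z_1|\le\|x\|,\quad |z_2|\le2\|x\|,\quad\|y\|\le4\|x\|.\tag{2.1}$$

We put $z(x)=(z_1,z_2)$.

**Lemma 2.1.** The set $z(C)$ lies in an axis-parallel rectangle with sides $D_1$ and $D_2$, and $C$ contains a translate of

$$[0,D_1/3]u_1+[0,D_2/9]u_2+C_2/9 .\tag{2.2}$$

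Moreover, for every $r>0$,

$$N(C_1,r)\le(1+2D_2/r)\,N(C_2,r/4),\tag{2.3}$$

$$(1+D_2/r)\,N(C_2,r)\le 2N(C_1,r/3).\tag{2.4}$$

*Proof.* For $x\in C$ both $\xi_1(x)$ and $\xi_1(D_1u_1-x)$ are at most $D_1$, so $0\le\xi_1(x)\le D_1$. If $D_1/3\le t\le2D_1/3$, then $s=(3t-\xi_1(x))/2$ lies in $[0,D_1]$, and

$$tu_1+\tfrac13\pi_1x=\tfrac13x+\tfrac23su_1\in C.$$

Hence $C$ lies in $[0,D_1]u_1+C_1$ and contains a translate of one third of this set. The same holds for $C_1$ and a translate of $[0,D_2]u_2+C_2$. The first two assertions follow.

For (2.3), divide $[0,D_2]$ into at most $1+2D_2/r$ intervals of length at most $r/2$. Divide $C_2$ into at most $N(C_2,r/4)$ parts in which all distances are less than $r/2$. The product of an interval and a part contains at most one point of an $r$-separated set.

For (2.4), take $1+\lfloor D_2/r\rfloor$ points of $[0,D_2/3]$ with spacing $r/3$, and a largest $(r/3)$-separated subset of $C_2/3$. Their product is $(r/3)$-separated, because $\xi_2$ has norm at most one. □

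The next lemma will supply the parameters of the network. It shows that a loss exponential in the depth $d$ of the network is repaid by a constant change of scale.

**Lemma 2.2.** If $0<r\le D_2$, there are an integer $d\ge1$ and an odd integer $a\ge3$ with

$$a\le2^{14}D_2/r,\qquad (a/2^{12})^d\ge N(C_1,r),\qquad(2d+2)a^d\le N(C_1,2^{-120}r).$$

*Proof.* Put $m_0=N(C_1,r)\ge2$ and $E=1+\lfloor\log(D_2/r)\rfloor$. Let $P_0\subset C_1$ be $r$-separated with $m_0$ points. Let $P_{l+1}$ be a maximal $2^{l+1}r$-separated subset of $P_l$. Then $P_E$ is a single point, so $|P_l|\ge m_0^{1/E}|P_{l+1}|$ for some $l<E$.

Put $\rho=2^lr$. Some ball of radius $2\rho$ about a point of $P_{l+1}$ contains at least $m_0^{1/E}$ points of $P_l$. These form a $\rho$-separated set $Q$ of diameter at most $4\rho$, and $|Q|\ge2$.

Let $r'\le r$, let $P\subset C_1$ be $r'$-separated, and put $\lambda=r'/(16\rho)$. Consider the points $(1-\lambda)p+\lambda q$ of $C_1$, for $p\in P$ and $q\in Q$. Two of them with the same $p$ are at least $r'/16$ apart. Two with different $p$ are at least $15r'/16-r'/4$ apart. Hence $N(C_1,r'/16)\ge|Q|\,N(C_1,r')$. Thirty applications give

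$$N(C_1,2^{-120}r)\ge|Q|^{30}m_0 .$$

Take $d=\lceil(\log m_0)/E\rceil$, and take an odd $a$ between $2^{12}m_0^{1/d}$ and $2^{13}m_0^{1/d}$. Since $m_0^{1/d}\le2^E\le2D_2/r$, the first two inequalities hold. Since $2^d\le2m_0^{1/E}\le|Q|^2$, we have $(2d+2)a^d\le2^{15d}m_0\le|Q|^{30}m_0$. □

The stationary points of a continuous $f$ are the fixed points of $x\mapsto\operatorname{proj}_C(x+f(x))$, where $\operatorname{proj}_C$ is the Euclidean projection. The fixed point index of this map has the following standard properties; see Granas and Dugundji [12]. Open sets and boundaries are taken relative to $C$.

**Theorem 2.3.** Let $U\subset C$ be open, and suppose that $f$ has no stationary point on $\partial U$. Then an integer $\operatorname{ind}(f,U)$ is defined, with these properties.

1. $\operatorname{ind}(f,C)=1$.
2. If $\operatorname{ind}(f,U)\ne0$, then $U$ contains a stationary point.
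3. If disjoint open sets $U_1,U_2\subset U$ together contain all stationary points in $U$, then $\operatorname{ind}(f,U)=\operatorname{ind}(f,U_1)+\operatorname{ind}(f,U_2)$.
4. The index depends only on the restriction of $f$ to $\partial U$.

**Theorem 2.4** (Leighton, Maggs and Rao [16]). Let finitely many packets be given in a directed graph, each with a prescribed path that repeats no edge. Suppose that every path has at most $\lambda$ edges and every edge lies on at most $\lambda$ paths. Then the packets can be delivered in $O(\lambda)$ steps with edge queues of size $O(1)$. In one step each packet waits or traverses its next edge, and each edge is traversed by at most one packet. A packet that has started and has not yet arrived is held in the queue of the edge that it traversed last.

## 3. THE ALGORITHM AND THE MAIN THEOREM

Fix $\delta>0$, and let $P$ be a maximal $(\delta/2)$-separated subset of $C$. Let $\alpha_p$, $p\in P$, be a continuous partition of unity on $C$ such that $\alpha_p(x)=0$ when $\|x-p\|>\delta$. Define

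$$\bar f(x)=\sum_{p\in P}\alpha_p(x)f(p).\tag{3.1}$$

Every stationary point of $\bar f$ is a $\delta$-stationary point of $f$.

On a polytope we can make $\bar f$ a pl function. Take any triangulation of mesh size at most $\delta/2$, and assign each vertex to a nearest point of $P$. Let $\alpha_p$ be the sum of the barycentric coordinates of the vertices assigned to $p$. Many vertices may then share one evaluation.

The algorithm maintains a rectangle $Z$ and an open set $U\subset C$ with $z(U)\subset Z$.

**Step 0.** Let $Z$ be the rectangle of Lemma 2.1, and let $U=C$.

**Step 1.** If both sides of $Z$ are at most $\delta$, evaluate $f$ at all points of $P$ within distance $\delta$ of $U$. Output a stationary point of $\bar f$ in $U$ and stop.

**Step 2.** Otherwise, halve the longer side of $Z$ by a closed segment $S$. Call $\{x\in C\mid z(x)\in S\}$ the *cut*. Evaluate $f$ at all points of $P$ within distance $\delta$ of the cut. If the cut contains a stationary point of $\bar f$ on $C$, output it and stop.

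**Step 3.** Removing the cut divides $U$ into two open sets, one on each side. Replace $U$ by one on which $\bar f$ has nonzero index, and replace $Z$ by the corresponding half. Go to Step 1.

**Lemma 3.1.** The algorithm is well defined. It finds a stationary point of $\bar f$ with $O(\Lambda(\delta/24))$ evaluations.

*Proof.* The boundary of each set considered in Step 3 lies in the union of the cuts made so far. On this union $\bar f$ is known and has no stationary point. By Theorem 2.3 the indices are defined, and they are unchanged if we replace all unknown values $f(p)$ by zero. So they can be found without further evaluations. The same theorem shows that one of the two indices is nonzero and that the point required in Step 1 exists.

Suppose that $S$ has length $l$. By (2.1), the points evaluated for this cut have their $z$-coordinates in a rectangle with sides $l+4\delta$ and $4\delta$. Cover it by $O(1+l/\delta)$ squares of side $\delta/8$. Divide $C_2$ into at most $M=N(C_2,\delta/8)$ parts in which all distances are less than $\delta/4$. The product of a square and a part contains at most one point of $P$. So the cut costs $O((1+l/\delta)M)$ evaluations. In the same way, Step 1 costs $O(M)$.

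Put $D=D_2+\delta$. There are $O(\log(2+D_1/D))$ cuts while the longer side exceeds $D$, and each has $l\le D_2$. Afterwards the longer side $s$ lies in $(\delta,D]$ and is at least halved in every two rounds. Since $1+l/\delta\le2s/\delta$, these later cuts cost $O(MD/\delta)$ in total. Finally, $MD/\delta\le2N(C_1,\delta/24)$ by (2.4). □

The lower bound rests on the following result, which is proved in Section 6.

**Theorem 3.2.** There is an absolute constant $c>0$ with the following property. For $0<r\le D_1$ there is a finite family of functions $g:C\to R^n$ satisfying

$$\|g(x)-g(x')\|\le\|x-x'\|,\qquad\|g(x)\|\le r,\qquad x+g(x)\in C\qquad(x,x'\in C),\tag{3.2}$$

on which every randomized algorithm that solves the problem of finding $x\in C$ with $\|g(x)\|\le cr$ has cost at least $c\Lambda(r)$.

We can now prove the main theorem.

**Theorem 3.3.** There is an absolute constant $K$ such that the following holds for every $n$, every norm on $R^n$, and every compact convex set $C\subset R^n$ with more than one point.

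(a) For every $\delta>0$ and every continuous $f:C\to R^n$, the algorithm above finds a $\delta$-stationary point with at most $K\Lambda(\delta/24)$ evaluations.

(b) If $0<\delta\le D_1/K$, every randomized algorithm that solves the problem of finding a $\delta$-stationary point of a continuous function on $C$ has cost at least $\Lambda(K\delta)/K$.

*Proof.* Part (a) is Lemma 3.1.

For (b), let $\|\cdot\|_*$ be the dual norm. There is a continuous map $\Psi:R^n\to R^n$ with

$$\|\Psi(v)\|_*\le\|v\|,\qquad\Psi(v)\cdot v\ge\|v\|^2/2 .$$

Indeed, the unit sphere is covered by the open sets $\{v\mid y\cdot v>1/2\}$ with $\|y\|_*=1$. Combine finitely many such $y$ by a partition of unity, and extend by positive homogeneity.

Take the family of Theorem 3.2 with $r=3\delta/c$, and put $f=\Psi\circ g$. Suppose that $\|g(x)\|>3\delta$. For $x'\in C$ within distance $\delta$ of $x$ we have $\|g(x')\|>2\delta$, and therefore

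$$f(x')\cdot g(x)\ge\|g(x')\|\big(\|g(x')\|/2-\delta\big)>0 .$$

On the other hand, $x+g(x)\in C$ gives

$$y\cdot g(x)\le0\quad\text{for all }y\in C^*(x).\tag{3.3}$$

So $x$ is not $\delta$-stationary. Thus every $\delta$-stationary point of $f$ satisfies $\|g(x)\|\le cr$. One evaluation of $g$ gives one of $f$, and (b) follows from Theorem 3.2. □

As in [18, Theorem 3.5], all cluster points of the outputs for $\delta\to0$ are stationary points of $f$. This follows by passing to the limit in (1.2). The accuracy of a single output is measured in [18, Lemma 3.4] by the distance from $f(x)$ to the cone. The algorithm is optimal for this measure too, and it need not know the modulus of continuity.

**Corollary 3.4.** Let the norm be Euclidean. Let $\omega$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. Consider the functions with $\|f(x)-f(x')\|\le\omega(\|x-x'\|)$. With $O(\Lambda(\delta/24))$ evaluations the algorithm finds $x\in C$ such that

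$$\operatorname{dist}(f(x),C^*(x))\le\omega(\delta).$$

For $0<\delta\le D_1$, every randomized algorithm that solves this problem with $c\,\omega(\delta)/2$ in place of $\omega(\delta)$ has cost at least $c\Lambda(\delta)$.

*Proof.* The convex hull in (1.2) lies within $\omega(\delta)$ of $f(x)$, which gives the first statement. For the second, take $r=\delta$ in Theorem 3.2 and put $f=\omega(\delta)g/(2\delta)$. Values of $f$ at points a distance $t$ apart differ by at most $\omega(\delta)\min\{1,t/(2\delta)\}\le\omega(t)$. By (3.3), $\operatorname{dist}(f(x),C^*(x))=\|f(x)\|$. So a solution satisfies $\|g(x)\|\le c\delta$. □

**Corollary 3.5.** Let the norm be arbitrary, and consider the 2-Lipschitz maps $\Phi:C\to C$. A point with $\|\Phi(x)-x\|\le\varepsilon$ can be found deterministically with $O(\Lambda(\varepsilon/48))$ evaluations. For $0<\varepsilon\le cD_1$, every randomized algorithm that solves this problem has cost at least $c\Lambda(\varepsilon/c)$.

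*Proof.* Run the algorithm with $\delta=\varepsilon/2$ and with $\bar f(x)=\sum_p\alpha_p(x)\Phi(p)-x$ in place of (3.1). The proof of Lemma 3.1 is unchanged. Since $x+\bar f(x)\in C$, a stationary point of $\bar f$ is a zero of $\bar f$. It therefore satisfies $\|\Phi(x)-x\|\le2\delta$. For the lower bound, take $\Phi(x)=x+g(x)$ and $r=\varepsilon/c$. □

## 4. A SEARCH PROBLEM IN A SWITCHING NETWORK

We begin with a form of Aaronson's relational adversary method [1]. It uses the inverse-distance weights that Høyer, Neerbek and Shi [14] introduced for ordered search.

**Lemma 4.1.** Let $k\ge2$ and $\theta>0$. For $i=1,\dots,k$, let $\mu_i$ be a probability measure on a finite set $\mathcal A_i$ of inputs, said to have *type* $i$. For $i<j$, let $\nu_{ij}$ be a measure on $\mathcal A_i\times\mathcal A_j$ of total mass at least $1/2$. Let $X_{ij}(x)$ be the set of pairs in its support that answer the query $x$ differently. Suppose that for every query $x$ there is a real number $\tau$ such that, for all $i<j$:

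1. $X_{ij}(x)$ is empty unless $i\le\tau\le j$.
2. If $\tau\ge(i+j)/2$, the pairs in $X_{ij}(x)$ with any given first member $A$ have mass at most $\theta\mu_i(A)$.
3. If $\tau\le(i+j)/2$, the pairs in $X_{ij}(x)$ with any given second member $A'$ have mass at most $\theta\mu_j(A')$.

Then every randomized algorithm that solves the problem of finding the type has cost $\Omega(\theta^{-1}\log k)$. This remains true if it receives free information on which the two members of every pair in the supports agree.

*Proof.* Give the pair $(A,A')$ the weight $\nu_{ij}(A,A')/(j-i)$. The total weight is at least $\frac12\sum_{i<j}(j-i)^{-1}=\Omega(k\log k)$.

Run the algorithm on all inputs with the same random choices. For each pair, both runs are correct with probability at least $1/3$. In that case they have a first common query $x$ with different answers. Charge the weight of the pair to this query in the run on $A$ if $\tau\ge(i+j)/2$, and in the run on $A'$ otherwise.

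Consider one query in the run on an input $A$ of type $i$. It is charged for pairs with first member $A$ only if $\tau-i\le j-i\le2(\tau-i)$. The reciprocals of the positive integers in an interval $[u,2u]$ sum to at most 2. So these charges total at most $2\theta\mu_i(A)$. The same bound holds for pairs with second member $A$.

If the cost is $Q$, the expected total charge is therefore at most $4\theta kQ$. It is also at least one third of the total weight. □

Let $a\ge3$ be odd, $d\ge1$ and $k\ge2$. Put

$$m=a^d,\qquad s=(m-1)/2,\qquad\sigma=2d+2,\qquad H=(k+1)\sigma .$$

The network has *wires* $(t,w)$, where $t\in\{0,\dots,H\}$ is the *layer* and $w$ is a string of length $d$ over an alphabet of $a$ letters. For each $t\in\{1,\dots,H\}$ and each string $v$ of length $d-1$ there is a *switch* of layer $t$. Its $a$ inputs are the wires $(t-1,\alpha v)$ and its $a$ outputs are the wires $(t,v\alpha)$, where $\alpha$ runs through the alphabet. Exactly one directed path joins any wire of layer $t$ to any wire of layer $t+d$.

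A *state of type* $i$, for $1\le i\le k$, consists of:

- a set of *occupied* wires, $s+1$ in each layer $t\le i\sigma$ and $s$ in each later layer;
- a distinguished occupied wire of layer $i\sigma$, called the *end*;
- at each switch, a bijection from the occupied inputs other than the end onto the occupied outputs.

The number of matched pairs at a switch is its *load*. The *record* of a wire gives its predecessor and its successor under the bijections, or says that they do not exist. The *boundary* of a state is the pair of occupied sets in layers $0$ and $H$.

**Lemma 4.2.** A randomized algorithm that is given the boundary, queries records, and solves the problem of finding the type has cost $\Omega((a/2^{12})^d\log k)$.

*Proof.* We verify the conditions of Lemma 4.1.

*The measures $\mu_i$.* Choose $s+1$ wires of layer 0 uniformly. Proceed layer by layer, choosing at each switch an independent uniform injection of the occupied inputs into the outputs. In layer $i\sigma$ choose the end uniformly among the occupied wires, and do not continue it. A state $A$ then has probability

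$$\mu_i(A)=\frac1{(s+1)\binom m{s+1}}\prod_{\text{switches}}\frac{(a-l)!}{a!},\tag{4.1}$$

where $l$ is the load of the switch.

*The forward move.* Let $i<j$, and let $A$ have type $i$ and end $e_{i\sigma}$. For $t=i\sigma+1,\dots,j\sigma$, let $l_t$ be the load in $A$ of the switch entered by $e_{t-1}$. Choose $e_t$ uniformly among its $a-l_t$ vacant outputs, and occupy it. Call the step *crowded* if $l_t+1\ge a/4$.

If the step is not crowded, match $e_{t-1}$ to $e_t$. If it is crowded, choose uniformly among $l_t+1$ options. One option is to match $e_{t-1}$ to $e_t$. Each of the others breaks one matched pair $b\to b'$ and replaces it by $b\to e_t$ and $e_{t-1}\to b'$. The result is a state $A'$ of type $j$ with end $e_{j\sigma}$. It has the same boundary as $A$.

*The backward move.* Let $A'$ have type $j$ and end $e_{j\sigma}$. For $t=j\sigma,\dots,i\sigma+1$, write $l_t+1$ for the load in $A'$ of the switch that $e_t$ leaves. If $l_t+1\ge a/4$, choose $e_{t-1}$ uniformly among its occupied inputs. Otherwise let $e_{t-1}$ be the predecessor of $e_t$. Remove $e_{t-1}$ and $e_t$ from the matching at this switch. If they were not partners, match their former partners to each other. Vacate $e_t$. The result is a state of type $i$ with end $e_{i\sigma}$.

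Each possible forward move is undone by exactly one backward move, and conversely. The probability of the forward move is that of the backward move times $\prod_t(a-l_t)^{-1}$. By (4.1), this product equals $\mu_j(A')/\mu_i(A)$. Hence the forward move from $\mu_i$ and the backward move from $\mu_j$ give the same joint law of $A$, $A'$ and $(e_t)$.

*Good pairs.* Given $A$, the sequence $(e_t)$ is a Markov chain, which we call the forward walk. Given $A'$, the reversed sequence is a Markov chain, which we call the backward walk. Put $\theta=(2^{12}/a)^d$. Call either walk *good* if the product of its first $d$ transition probabilities is at most $\theta$.

For $i\sigma\le t\le j\sigma$, consider $e_t$ together with the set of the $s$ wires of layer $t$, other than $e_t$, that are occupied in $A$. Under the joint law this pair is uniformly distributed. That is clear for $t=i\sigma$. Each further step has the same law as the application of independent uniform bijections at the switches, and so preserves uniformity.

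It follows that $l_t$ is hypergeometric: it counts the marked objects in a sample of $a-1$ from $m-1$ objects, half of which are marked. Its mean is $(a-1)/2$, and its variance is at most $a/4$. By Chebyshev's inequality, each of the events $a-l_t<a/4$ and $l_t+1<a/4$ has probability at most $4/a$.

So the probability $p$ of the transition made at any given step of either walk satisfies $1\le ap\le a$, and $ap\le4$ outside an event of probability at most $4/a$. Consequently

$$\mathbb E\log(ap)\le2+(4/a)\max\{0,\log(a/4)\}\le3 .$$

Apply Markov's inequality to the sum of $\log(ap)$ over the first $d$ steps. It shows that each walk is good with probability at least $3/4$. Let $\nu_{ij}$ be the law of $(A,A')$ restricted to the event that both walks are good. Its mass is at least $1/2$.

*The three conditions.* Paths of length $d$ are determined by their ends. Hence, for every wire $w$,

$$\Pr(\text{the forward walk is good and }e_t=w\mid A)\le\theta\tag{4.2}$$

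when $t=i\sigma+d$. Each later step of the forward walk is doubly stochastic between the vacant wires of consecutive layers. So (4.2) holds for $i\sigma+d\le t\le j\sigma$. The steps of the backward walk are doubly stochastic between occupied wires, so in the same way

$$\Pr(\text{the backward walk is good and }e_t=w\mid A')\le\theta\qquad(i\sigma\le t\le j\sigma-d).\tag{4.3}$$

For a query at a wire $w$ of layer $t$, put $\tau=t/\sigma$. The records of $w$ in $A$ and $A'$ differ only if $w=e_t$, or if $w$ belongs to a pair broken at step $t$ or $t+1$. This requires $i\le\tau\le j$, which is condition 1.

If $\tau\ge(i+j)/2$, then $t-1\ge i\sigma+d$. By (4.2), the probability given $A$ that the forward walk is good and enters a given switch at step $t$ or $t+1$ is at most $a\theta$. It then breaks a given pair with probability at most $4/a$. So condition 2 holds with $\theta+4\theta+4\theta=9\theta$.

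If $\tau\le(i+j)/2$, then $t+1\le j\sigma-d$. The record of $w$ changes only if $w$ is $e_t$, the predecessor of $e_{t+1}$ in $A'$, or the successor of $e_{t-1}$ in $A'$. By (4.3), condition 3 holds with $3\theta$.

Lemma 4.1, applied with $9\theta$, completes the proof. □

## 5. FUNCTIONS INDUCED BY FLOWS

In this section we identify the plane with $\mathbb C$ and give $\mathbb C\times Y$ the norm $\max\{|z|,\|y\|\}$. Let $R$, $I$, $J$ and $\kappa$ be positive integers. Let $B\subset Y$ be a compact convex set of diameter at most $R$, and let $P$ be a nonempty 1-separated subset of $B$.

We consider a directed graph $\Gamma$ of maximum degree at most $\kappa$. Its vertices are the triples $(i,j,p)$, with *column* $-R\le i\le I$, *row* $1\le j\le J$, and $p\in P$. Its edges are:

- all *vertical* edges $(i,j,p)\to(i,j+1,p)$;
- all *straight* edges $(i,j,p)\to(i+1,j,p)$;
- some *oblique* edges $(i,j,p)\to(i+1,j,p')$ with $0<\|p-p'\|\le3$.

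Straight and oblique edges are called *horizontal*.

A *unit flow* is an integer function $\varphi$ on the edges, with $|\varphi|\le\kappa$, that has the following two properties. First, its net outflow is $1$ at one vertex of column $-R$, the *source*, is $-1$ at one vertex of a nonnegative column, the *sink*, and is $0$ elsewhere. Second, among the edges that meet a negative column, it is nonzero only on the line of straight edges that starts at the source.

**Lemma 5.1.** Put $L=1204\kappa$, $\eta=1/3000$ and

$$Z=[-2R-1,\,2I+2]\times[0,\,(L+1)(J+1)].$$

Let $C'$ be a convex set containing $Z\times2B$. To every unit flow one can assign a function $g:C'\to\mathbb C\times Y$ such that:

(a) $\|g(x)\|\le1$ and $x+g(x)/2\in C'$ for all $x\in C'$, and the Lipschitz constant of $g$ is bounded in terms of $\kappa$ alone.

(b) $\|g(z,y)\|\ge\eta$ unless $2i\le\operatorname{Re}z\le2i+1$, where $i$ is the column of the sink.

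(c) For every $x$ there is a set of at most $\kappa$ edges, independent of the flow, such that $g(x)$ is determined by the source and the flow on these edges.

*Proof.* Let $\Delta$ be the largest number of points of $P$ in a closed ball of radius 10 centred at a point of $P$. By translating $B$ and $C'$ we may assume that this number is attained at $0\in P$. Put

$$Q=\{p/100\mid p\in P,\ \|p\|\le10\}\subset B .$$

This set has $\Delta$ points and is $(1/100)$-separated, and its points have norm at most $1/10$.

*Step 1: tiles.* We represent each vertex and each edge by a *tile*. A tile consists of a rectangle in the plane, its *base*, and a function $b$ from the base to $2B$, its *height*.

The vertex $(i,j,p)$ has base $[2i,2i+1]\times[(L+1)j,(L+1)j+L]$ and constant height $p$. A vertical edge leaving it has the same height. Its base is the unit square between the bases of its two ends.

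A horizontal edge $(i,j,p)\to(i+1,j,p')$ receives a *lane* $l\in\{1,\dots,L\}$ and a *shift* $q\in Q$. Its base is

$$[2i+1,2i+2]\times[(L+1)j+l-1,\,(L+1)j+l].$$

Its height depends only on $\operatorname{Re}z$. On the three thirds of the interval $[2i+1,2i+2]$ it moves affinely from $p$ to $p+q$, then to $p'+q$, and then to $p'$.

We claim that the lanes and shifts can be chosen so that

$$\text{distinct tiles with the same base have heights at least }1/400\text{ apart at every point.}\tag{5.1}$$

Only horizontal edges need attention. For fixed $i$ and $j$, treat them one at a time. Exclude the lanes of the earlier edges that share an end with the current edge. This excludes at most $2\kappa\Delta$ pairs $(l,q)$.

Any other earlier edge can violate (5.1) only in its own lane and on the middle third. Its initial point must then be within distance 10 of $p$, so at most $\kappa\Delta$ edges matter. On the middle third, the difference of the two heights is $q$ plus a point of a segment of length at most 6 that does not depend on $q$. The excluded shifts therefore lie within $1/400$ of a fixed segment of length at most 6. Their nearest points on it are at least $1/200$ apart, so there are at most 1201 of them.

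In all, at most $1203\kappa\Delta<L\Delta$ pairs are excluded. This proves (5.1). The tiles do not depend on the flow.

*Step 2: a planar function on each tile.* Let $z_0$ be the centre of the base of the source, let $p_0$ be its height, and put $o=(z_0,p_0)$. Define

$$G_0(z)=\frac{z_0-z}{\max\{|z_0-z|,1/2\}},\qquad g_0(x)=\frac{o-x}{\max\{\|o-x\|,1/2\}} .$$

Both functions have absolute Lipschitz constants. Outside the interior of the base of the source, $|G_0|=1$.

Write $E(t)=\exp(2\pi\sqrt{-1}\,t)$. On the base of an edge with flow $\varphi$, put

$$G(z)=\begin{cases}G_0(z)E(-\varphi\operatorname{Im}z)&\text{for a horizontal edge,}\\ G_0(z)E(\varphi\operatorname{Re}z)&\text{for a vertical edge.}\end{cases}$$

Then $G=G_0$ on the two sides of the square that are not attached to the ends of the edge.

Now consider a vertex. On the boundary of its base, let $G$ agree with the functions of its incident edges where these are attached, and with $G_0$ elsewhere. The winding number of $G/G_0$ along this boundary is minus the net outflow. We extend $G$ to the base as follows.

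- If all incident flows vanish, put $G=G_0$.
- At the sink, take a Lipschitz extension with $|G|\le1$.
- At any other vertex the winding number of $G$ is zero. This includes the source, where $G_0$ has winding number 1. Write $G=E(\vartheta)$ on the boundary, and extend the real Lipschitz function $\vartheta$ to the base.

Fix these extensions by a rule that depends only on the vertex, the source and the incident flows. Their Lipschitz constants can be bounded in terms of $\kappa$.

Put $\chi=\min\{1,2|G-G_0|\}$ on each tile. Except on the tile of the sink, $\chi(z)>0$ implies $|G(z)|=1$.

*Step 3: the function $g$.* Write $[t]=\min\{1,\max\{0,t\}\}$. For $x=(z,y)$ and a tile whose base contains $z$, put

$$\rho=\|y-b(z)\|/\eta,\qquad\lambda=[\rho-1],\qquad\mu=\chi(z)\,[3-\rho],\qquad G'=(1-\lambda)G(z)+\lambda G_0(z).$$

By (5.1), at most one tile with a given base has $\rho<3$. If there is such a tile, define

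$$g(x)=(1-\mu)\,g_0(x)+\mu\,\big(G',\,b(z)-y\big).\tag{5.2}$$

In all other cases put $g(x)=g_0(x)$.

Where an edge is attached to one of its ends, the two tiles have the same $G$ and the same height. On the rest of the boundary of any tile, $\chi=0$. Hence the definitions agree where bases meet, and $g$ is continuous on $\mathbb C\times Y$. Over each base, $g-g_0$ is a sum of functions with disjoint supports, whose Lipschitz constants are bounded in terms of $\kappa$. So $g$ has such a Lipschitz constant as well. Clearly $\|g\|\le1$.

For $x\in C'$, the point $x+g_0(x)/2$ lies on the segment from $x$ to $o$. The point $x+(G',b(z)-y)=(z+G',b(z))$ lies in $Z\times2B$. Convexity now gives (a).

Property (c) holds because the tile used in (5.2) can be selected without knowing the flow.

*Step 4: proof of (b).* Let $z$ lie outside the base of the sink.

Suppose first that $|z-z_0|<1/4$. The tile of the source has $\chi(z)=1$, and all other tiles with this base have $\chi=0$. If $\|y-p_0\|\le\eta$, the first component of $g(x)$ is $G(z)$, which has modulus one. Otherwise the second component is

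$$\Big(\mu+\frac{1-\mu}{\max\{\|y-p_0\|,1/2\}}\Big)(p_0-y),$$

with $\mu$ taken for the tile of the source. Its norm is at least $\eta$.

Suppose next that $|z-z_0|\ge1/4$, so that $|G_0(z)|\ge1/2$. If no tile has $\mu>0$, then $\|g(x)\|=\|g_0(x)\|\ge1/2$. If $\mu=1$, then either $\rho\ge1$ and the second component has norm at least $\eta$, or $\lambda=0$ and the first component has modulus one.

There remains the case $0<\mu<1$. Then $\lambda=1$ or $|G-G_0|<1/2$. In both cases the planar inner product of $G'$ with $G_0(z)$ is at least $1/4$.

Since $\chi(z)>0$, the tile carries flow. If it belongs to the line that starts at the source, then $\|y-p_0\|\le1/10+3\eta$. If not, then $\operatorname{Re}z\ge0$, so $|z-z_0|\ge R$ and $\|y-p_0\|\le2R$. In either case

$$\max\{\|o-x\|,1/2\}\le2|z-z_0| .$$

So the first component of $g_0(x)$ is a positive multiple of $G_0(z)$ with modulus at least $1/2$. Its inner product with $G_0(z)$ is also at least $1/4$. By (5.2), $\|g(x)\|\ge1/4$. □

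## 6. EMBEDDING OF THE NETWORK IN C

We first show that well-separated points of a convex set can be rearranged in time proportional to its diameter, without ever crowding. The proof combines Theorem 2.4 with random intermediate destinations, due to Valiant and Brebner [19], and the rounding argument of Beck and Fiala [5]; see also [15]. Paths of low congestion were used for lower bounds on local search in [6], and Rothvoß [7] gives a shorter proof of Theorem 2.4.

**Lemma 6.1.** Let $B\subset Y$ be a compact convex set of diameter at most $R$, where $R$ is a positive integer. Let $P_0\subset B$ be 5-separated, and let $P\supset P_0$ be a maximal 1-separated subset of $B$. There is an integer $T=O(R)$, $T\ge1$, with the following property.

Let requests be given, each with an origin and a destination in $P_0$, such that every point occurs at most twice as an origin and at most twice as a destination. Then each request $w$ has a *route* $p_w(0),\dots,p_w(T)$ in $P$ from its origin to its destination, such that $\|p_w(t+1)-p_w(t)\|\le3$, and such that for each $t$ and $p$ only $O(1)$ requests have $p_w(t)=p$.

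*Proof.* Take a request with origin $v$ and destination $v'$, and take $q\in P_0$. Consider the points $(1-l/R)v+(l/R)q$ for $l=0,\dots,R$, followed by the points $(1-l/R)v'+(l/R)q$ for $l=R,\dots,0$. Replace each by a nearest point of $P$. This gives a sequence of $\lambda=2R+2$ terms, with steps of length at most 3. Give it the weight $1/|P_0|$.

Fix $p\in P$ and a position in the sequences. Points rounded to $p$ are less than 2 apart. If $l/R\ge1/2$, then for each request at most one $q$ gives the term $p$. If $l/R\le1/2$, then for each $q$ at most two requests give it. There are at most $2|P_0|$ requests, so in both cases the total weight is at most 2. Hence the sequences that contain $p$ have total weight at most $2\lambda$.

We now make the weights integral. Suppose that $F>0$ weights lie strictly between 0 and 1. Vary only these, keeping fixed

- the total weight of each request, and
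- the total weight at each point that lies on more than $2\lambda$ sequences of fractional weight.

There are at most $F/2$ nontrivial equations of the first kind, and fewer than $F/2$ of the second. So we can move until another weight becomes 0 or 1. After the equation of a point has been dropped, its total weight grows by at most $2\lambda$. In the end each request has one sequence, and each point lies on at most $4\lambda$ of them. Erase loops, so that each sequence has distinct terms.

Form a directed graph consisting of one directed triangle for each $p\in P$, all sharing a single vertex. Let the packet of a request run through the triangles of its terms in order. These paths repeat no edge and have at most $3\lambda$ edges, and each edge lies on at most $4\lambda$ of them. Take the schedule of Theorem 2.4, padded to a fixed length $T=O(R)$.

Let $p_w(t)$ be the origin before the packet starts, and the destination after it arrives. In between, let it be the point whose triangle holds the packet in one of its three queues. At any time, a point accounts for $O(1)$ queued packets and at most four others. □

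*Proof of Theorem 3.2.* We distinguish two cases. It suffices to find an absolute constant $c$ for each.

**Case 1: $D_2<r$.** Here $\Lambda(r)\le\log(2+D_1/r)$. Put $h=r/8$ and $k=\lfloor D_1/(4h)\rfloor\ge2$. For $i=1,\dots,k$, let $\gamma_i(x)$ be the number $4hi-\xi_1(x)$ truncated to $[-h,h]$, and define

$$g_i(x)=\tfrac13\big(\gamma_i(x)u_1-\pi_1x\big).$$

We have $\|\pi_1x\|<r$ on $C$, and $x+3g_i(x)$ lies on the segment $[0,D_1]u_1$. So (3.2) holds.

If $\|g_i(x)\|<h/3$, then $|\xi_1(x)-4hi|<h$, which determines $i$. Apply Lemma 4.1 with $\mathcal A_i=\{g_i\}$, unit masses, $\theta=1$, and $\tau$ an integer nearest to $\xi_1(x)/(4h)$. It gives the cost $\Omega(\log k)=\Omega(\Lambda(r))$.

**Case 2: $D_2\ge r$.** Take $a$ and $d$ from Lemma 2.2, put $k=\lceil D_1/D_2\rceil+1$, and consider the network of Section 4. By Lemma 4.2, finding the type of a state costs

$$\Omega\big(N(C_1,r)\log k\big)=\Omega(\Lambda(r)).\tag{6.1}$$

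Put

$$r_1=2^{-120}r,\qquad J_0=\lceil3D_2/r_1\rceil,\qquad B=(20/r_1)C_2,\qquad R=\lceil40D_2/r_1\rceil .$$

The set $B$ has diameter at most $R$. It contains a 5-separated set $P_0$ of $N(C_2,r_1/4)$ points. Let $P$ and $T$ be as in Lemma 6.1. By Lemma 2.2 and (2.3),

$$\sigma a^d\le J_0|P_0|,\qquad a\le J_0 .\tag{6.2}$$

*Stations and colours.* For $q=0,\dots,k$, let *block* $q$ consist of the $\sigma a^{d-1}$ switches in the layers $q\sigma<t\le(q+1)\sigma$. Distribute them as evenly as possible over the *stations* $(q,p)$, $p\in P_0$. By (6.2), a station receives at most $2J_0/a$ switches. It is therefore incident with at most $4J_0$ wires.

The *tail* of a wire is the station of the switch that it leaves, and its *head* is the station of the switch that it enters. A wire of layer $0$ or $H$ meets only one switch, whose station serves as both. Colour the wires greedily with $J=8J_0$ colours, so that wires incident with a common station have different colours.

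*The graph.* Put $W=J+T$ and $I=(k+1)W$. Fix $q$ and a colour $j$, and consider the wires of colour $j$ with tail in block $q$. Such a wire has a tail $(q,p)$ and a head $(q',p')$ with $q'\in\{q,q+1\}$. Regard it as a request from $p$ to $p'$. Each point is an origin at most once and a destination at most twice, so Lemma 6.1 applies.

Lay the route of the wire $w$ on the vertices

$$(qW+J+t,\ j,\ p_w(t)),\qquad t=0,\dots,T .$$

Call the first of these vertices the *port* of $w$. Let $\Gamma$ be the graph of Section 5 whose oblique edges are those used by the routes. Each vertex lies on $O(1)$ routes, so $\Gamma$ has maximum degree $O(1)$.

*The flow of a state.* Suppose that in a state $A$ the wire $w$, of colour $j$ and with head $(q',p')$, has a successor $w'$ of colour $j'$. Send one unit from the port of $w$ to the port of $w'$ in four pieces:

1. along the route of $w$;
2. along straight edges in row $j$ to column $q'W+j$;
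3. along vertical edges to row $j'$;
4. along straight edges in row $j'$ to column $q'W+J$.

An edge traversed backwards receives $-1$. Let $\varphi_A$ be the sum of all these flows. Attribute the first three pieces to $w$ and the fourth to $w'$. Each piece is determined by the record of the wire to which it is attributed.

An edge lies on $O(1)$ routes. Now consider a straight edge at $p'$ in row $j$ between the columns $q'W$ and $(q'+1)W$, or a vertical edge at $p'$ in column $q'W+j$. A piece of kind 2, 3 or 4 that uses this edge is attributed to a wire of colour $j$ incident with the station $(q',p')$. There is at most one such wire. Hence on every edge $\varphi_A$ has absolute value $O(1)$, and it is determined by the records of $O(1)$ wires that can be listed in advance.

The flow $\varphi_A$ has sources at the ports of the occupied wires of layer 0. It has sinks at the ports of the occupied wires of layer $H$ and at the port of the end. To remove the unwanted ones, fix for each possible boundary one state $A_0$ having that boundary. For a state $A$ with the same boundary, take $\varphi_A-\varphi_{A_0}$, and add one unit along the straight line from column $-R$ to the port of the end of $A_0$.

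The result is a unit flow, for an absolute constant $\kappa$. Its source depends only on the boundary of $A$. Its sink is the port of the end of $A$, which lies in column $(i-1)W+J$ if $A$ has type $i$.

*The functions.* The numbers $J$, $R$ and $W$ are $O(D_2/r)$. Since $D_2\le2D_1$, we have $k=O(D_1/D_2)$. So the rectangle $Z$ of Lemma 5.1 has sides $O(D_1/r)$ and $O(D_2/r)$. Define a linear isomorphism $S:\mathbb C\times Y\to R^n$ by

$$S(z,y)=h(\operatorname{Re}z)u_1+h(\operatorname{Im}z)u_2+(r_1/360)\,y ,$$

where $h$ is a sufficiently small absolute multiple of $r$. It maps $2B$ onto $C_2/9$. By (2.2) there is a point $x_0$ such that $C'=S^{-1}(C-x_0)$ contains $Z\times2B$. By (2.1), $\|S\|=O(r)$ and $\|S^{-1}\|=O(1/r)$.

Let $g$ be the function that Lemma 5.1 assigns to the unit flow of $A$, and put

$$g_A(x)=\beta\,S\,g\big(S^{-1}(x-x_0)\big),\qquad x\in C .$$

For a sufficiently small absolute constant $\beta\in(0,1/2]$, Lemma 5.1(a) gives (3.2). For a sufficiently small absolute constant $c$, the inequality $\|g_A(x)\|\le cr$ implies $\|g(S^{-1}(x-x_0))\|<\eta$. By Lemma 5.1(b), such a point $x$ reveals the column of the sink, and hence the type of $A$. By Lemma 5.1(c), an evaluation of $g_A$ can be carried out from the boundary and $O(1)$ records.

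So an algorithm of cost $Q$ for the family $\{g_A\}$ gives an algorithm of cost $O(Q)$ for finding the type. By (6.1), $Q=\Omega(\Lambda(r))$. □

## 7. REMARKS

We first compare the algorithm with that of [18]. On a polytope, with $\bar f$ piecewise linear, the tests and indices in Steps 1 to 3 are finite computations in linear algebra. They need no regularity assumption, and the polytope need not be simple.

One may also let $P$ be the vertex set of the triangulation in [18], with the barycentric coordinates as the $\alpha_p$. The output is then a stationary point of exactly the pl approximation used there. Fix $n\ge2$, the polytope and the starting point. In each of the finitely many coarse simplices of that triangulation, the vertices are separated by a fixed multiple of the mesh size $\delta$. So the count in Lemma 3.1 gives a number of evaluations of order at most $\delta^{-(n-1)}$, with a constant depending on these data.

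The bisection does not profit from a good starting point. When the path of [18] is available, one can alternate the evaluations of the two methods, which loses at most a factor of two against the better one. We make no claim of optimality for the arithmetic work, and we have not tried to make the constants in the lower bound small.

The two bounds in Theorem 3.3 use different arguments of $\Lambda$. For $t\ge1$, a comparison of volumes gives $N(C_1,r/t)\le(2t+1)^{n-1}N(C_1,r)$. In fixed dimension, and for $\delta\le D_1/K$, the optimal number of evaluations therefore has the exact order $\Lambda(\delta)$, with constants that depend on $n$ alone.

Two special cases can be made explicit. Let $C$ be a box with sides $a_1\ge\dots\ge a_n$, $n\ge2$, in the maximum norm. Projection along the first edge gives

$$\Lambda(\delta)=\log\Big(2+\frac{a_1}{a_2+\delta}\Big)\prod_{i=2}^n\Big(1+\Big\lfloor\frac{a_i}\delta\Big\rfloor\Big).$$

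For the unit cube this recovers the exponent $n-1$ of [8] and [9], with an absolute constant in the base. Unequal sides show effects that the cube does not. As $\delta\to0$, a rectangle with sides $1$ and $\delta^{1/2}$ requires a number of evaluations of order $\delta^{-1/2}\log(1/\delta)$. A square of side $\delta^{1/4}$ requires a number of order $\delta^{-3/4}$. Both sets have $\delta$-packing numbers of order $\delta^{-3/2}$. So the packing number of $C$ at scale $\delta$ does not determine the answer, and the logarithm in (1.3) is needed already in the plane.

Finally, let $C$ be the $n$-dimensional unit simplex in $R^{n+1}$, $n\ge2$, with the $\ell_1$ norm. Projection along an edge, with $\xi_1(x)=x_2-x_1$, gives an isometric copy of the $(n-1)$-dimensional unit simplex. By a comparison of volumes, the optimal number of evaluations for $\delta\le D_1/K$ lies between $(c_1/\delta)^{n-1}$ and $(c_2/\delta)^{n-1}$, where $c_1$ and $c_2$ are absolute positive constants.
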